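# Linear systems with positive controls: stabilization by a clipped eigenvalue and the failure of clipped linear feedback

Claude

*Autonomous unpublished manuscript*

This paper treats feedback stabilization of linear systems whose inputs must be non-negative. For a scalar input, the clipped linear feedback $u=\max(0,Kx)$ is known to suffice when there is one pair of unstable eigenvalues. We show that it fails, for every $K$, on an open set of positively stabilizable systems of order four. We then show that it is enough to replace the number $Kx$ by a matrix. Every positively stabilizable single-input system with $N$ unstable pairs is globally exponentially stabilized by $u=\max(0,\lambda_{\max}(K(x)))$, where $K(x)$ is a symmetric $N\times N$ matrix that is linear in $x$. The matrix is given by a formula with one sufficiently large and one sufficiently small parameter. The construction extends to all positively stabilizable multi-input systems if a linear compensator is added, of order at most the number of real unstable eigenvalues.

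## 1. Introduction

Heaters, one-way valves, cables and thrusters act in one direction only. When such an actuator is idle at the operating point, the constraint $u\ge0$ matters in every neighbourhood of that point, so linear design does not apply even locally.

The open-loop theory is complete. Brammer (1972) characterized controllability with positive inputs, and the corresponding criterion for stabilizability is recalled in section 2. Heemels *et al.* (1998) analysed the linear quadratic regulator with positive controls. Their optimal feedback is computed on a grid whose size grows exponentially with the state dimension. They also tested the obvious substitute $g\max(0,Kx)$, with $K$ a Riccati gain, on a pendulum and found it suboptimal. This raises two more basic questions. Can a clipped linear feedback always stabilize a positively stabilizable single-input system? If not, which formula takes the place of pole placement?

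For one pair of unstable eigenvalues the first answer is yes (Heemels and Stoorvogel 1998, Willems *et al.* 2002). To our knowledge, the case of several pairs has remained undecided. Lipschitz stabilizers exist in general by the work of Smirnov (1996), whose construction uses a polyhedral Lyapunov function with a plant-dependent number of vertices. Krastanov and Veliov (2003) give a simple piecewise linear feedback under small-time local controllability, a property that a single positive input never provides. Universal formulas, such as those of Lin and Sontag (1995), require a control Lyapunov function to be supplied.

We answer both questions. Clipped linear feedback fails on an open set of fourth-order plants, and four is the lowest order at which it can fail (Theorem 6). On the other hand, every positively stabilizable single-input plant with $N$ unstable pairs is stabilized by clipping the largest eigenvalue of a symmetric $N\times N$ matrix that is linear in the state (Theorem 4). The gains depend on the plant, but the size of the formula depends only on $N$. With a linear compensator of bounded order, the construction covers any number of inputs (Theorem 5). For saturated inputs, the analogous negative results are due to Fuller (1969) and Sussmann and Yang (1991), and the analogous designs to Teel (1992) and Sussmann *et al.* (1994). In contrast with that theory, our plants may be exponentially unstable.

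The design interprets the state as a vector of moments and compares the input with the value that Gauss quadrature assigns to a missing moment. The quadrature and the Hermite interpolation argument used with it are classical (Karlin and Studden 1966), and closure of moment equations by quadrature is familiar from other fields (McGraw 1997). The replacement of powers by falling factorials comes from Pólya (1928). The negative result uses the approximation of impacts by stiff springs, as in Paoli and Schatzman (1993).

Section 2 states the problem. Section 3 shows that a clipped Riccati feedback does work for weakly unstable plants. Section 4 collects the facts on quadrature, and section 5 constructs the stabilizing feedbacks. The counterexample is given in section 6, with one technical proof deferred to the appendix. Conclusions follow in section 7.

## 2. Problem formulation

Consider

$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m_+ .\tag{1}$$

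For $m=1$ we write $b$ for $B$. The pair $(A,B)$ is *positively stabilizable* if every initial state admits a non-negative $L_2$ input whose state trajectory lies in $L_2$. An eigenvalue is *unstable* if its real part is non-negative.

**Theorem 1** (Heemels *et al.* 1998, Theorem 7)**:** *$(A,B)$ is positively stabilizable if and only if it is stabilizable and $B^Tw$ has components of both strict signs whenever $w\ne0$ is real and $A^Tw=\lambda w$ with $\lambda\ge0$.*

For $m=1$ the unstable eigenvalues must therefore form non-real conjugate pairs. We count these pairs with multiplicity.

**Problem 1:** *Given a positively stabilizable pair, find a non-negative feedback that makes the closed loop globally exponentially stable and has a formula whose size depends only on $n$ and $m$. For $m=1$, decide whether $u=\max(0,Kx)$ suffices.*

All feedbacks below are globally Lipschitz and positively homogeneous. This has two consequences. First, replacing $A$ by $A+\gamma I$, and shifting any compensator in the same way, multiplies the closed-loop solutions by $e^{\gamma t}$. Second, a feedback that exponentially stabilizes the unstable part of (1), and depends only on that part, stabilizes the whole system. In the constructions we therefore assume that all eigenvalues are unstable and that $(A,B)$ is controllable.

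We write $D=d/dt$ and $a^\pm=\max(0,\pm a)$. The letter $C$ denotes constants that may change from line to line.

## 3. Motivating case: weakly unstable plants

For $\omega>0$, define the operator

$$(E_{\sigma,\omega}y)(t)=y(t)+e^{\pi\sigma/\omega}\,y(t-\pi/\omega),\tag{2}$$

known from input shaping (Singer and Seering 1990).

**Lemma 1:** *A real exponential polynomial that has only non-real exponents and is non-negative on a half-line $(-\infty,t_0]$ is zero.*

**Proof:** The operator (2) lowers the degree of the polynomial coefficients of $e^{(\sigma\pm i\omega)t}$ and raises no other degree. Hence a product $E$ of such operators annihilates the given function $y$. On the half-line, $0\le y\le Ey=0$. $\square$

The next theorem includes the pendulum, and every positively stabilizable single-input plant without eigenvalues in the open right half-plane.

**Theorem 2—Clipped Riccati feedback:** *Let $(A,b)$ be positively stabilizable, with unstable pairs $\sigma_j\pm i\omega_j$, $\omega_j>0$, $j=1,\dots,N$. If*

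$$h:=\sum_j\frac{\sigma_j}{\omega_j}<\frac{4^{-N}}{8\pi},$$

*then $u=4^N\max(0,Kx)$ is globally exponentially stabilizing for a suitable Riccati gain $K$.*

**Proof:** Replace $A$ by $A+\gamma I$, with $\gamma>0$ so small that the hypothesis persists. It suffices to prove $|x(t)|\le C|x(0)|$. Let $P$ be the positive definite solution of $A^TP+PA=Pbb^TP$, and put $K=-b^TP$, $w=Kx$ and $g=4^N$. Then

$$D(x^TPx)=(w^-)^2-(2g-1)(w^+)^2.\tag{3}$$

Since $A+bK=-P^{-1}A^TP$, the transfer function from $u$ to $w$ is $T(s)=1-\prod_\lambda(s+\bar\lambda)/(s-\lambda)$, where $\lambda$ runs over the eigenvalues of $A$. On the imaginary axis the factors have modulus one, so $|T(s)|\le\sum_\lambda 2\operatorname{Re}\lambda/|s-\lambda|$.

Let $E=\prod_jE_{\sigma_j,\omega_j}$. Its $L_2$ gain is at most $M=2^Ne^{\pi h}$. The $j$th factor of its symbol $\hat E$ vanishes at $\lambda=\sigma_j\pm i\omega_j$, and on the imaginary axis its modulus is at most $(\pi/\omega_j)e^{\pi\sigma_j/\omega_j}|s-\lambda|$. Thus $|\hat ET|\le2\pi hM$ on that axis.

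Extend all signals by zero to $t<0$. Because $E$ annihilates the free motions, $Ew=f*u+w_0$. Here $f$ and $w_0$ have compact support in $[0,\infty)$, $\hat f=\hat ET$, and $\|w_0\|_2\le C|x(0)|$. From $0\le w^-\le Ew^-=Ew^+-f*u-w_0$ we obtain, in $L_2[0,t]$,

$$\|w^-\|\le M(1+2\pi hg)\|w^+\|+C|x(0)|\le1.3\sqrt g\,\|w^+\|+C|x(0)|.$$

As $2g-1\ge1.75g>1.3^2g$, integration of (3) gives the required bound. $\square$

Section 6 shows that the restriction on the instability cannot simply be dropped.

## 4. Integrator chains and Gauss quadrature

Fix $N\ge1$ and consider the chain

$$\dot\xi_k=\xi_{k-1},\qquad k=1,\dots,2N,\tag{4}$$

with state $\xi=(\xi_1,\dots,\xi_{2N})$ and input $\xi_0=v$. Put $(\tau)_0=1$ and $(\tau)_k=\tau(\tau-1)\cdots(\tau-k+1)$. Define linear functionals on real polynomials in $\tau$ by

$$L_{v,\xi}\big((\tau)_k\big)=\xi_k\quad(0\le k\le2N),\qquad \Lambda_\xi(g)=L_{v,\xi}(\tau g)\quad(\deg g<2N).$$

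The second functional does not depend on $v$. Testing on $g=(\tau-1)_{k-1}$ shows that (4) is equivalent to

$$D\Lambda_\xi(g)=L_{v,\xi}\big(g(\tau+1)\big),\qquad\deg g<2N.\tag{5}$$

From now on $r$ denotes a real polynomial of degree less than $N$, and $|r|$ is the Euclidean norm of its coefficient vector. Define the open cone

$$\mathcal C=\{\xi:\ \Lambda_\xi(r^2)>0\ \text{ and }\ \Lambda_\xi((\tau-1)r^2)>0\ \text{ for all } r\ne0\}.$$

It is non-empty, since integration over $[1,2]$ defines one of its points.

**Lemma 2—Gauss quadrature:** *For $\xi\in\mathcal C$ there is a positive measure $\nu_\xi$ with exactly $N$ atoms, all in $(1,\infty)$, such that $\Lambda_\xi(g)=\int g\,d\nu_\xi$ for $\deg g<2N$. Its nodes and weights depend smoothly on $\xi$.*

This is classical (Karlin and Studden 1966). The nodes $\tau_j$ are the zeros of the $N$th orthogonal polynomial. They are real and simple, which gives smoothness. If $l_j$ are the Lagrange polynomials at the nodes, the weights are $\Lambda_\xi(l_j^2)$, and $\tau_j-1=\Lambda_\xi((\tau-1)l_j^2)/\Lambda_\xi(l_j^2)>0$.

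For $\xi\in\mathcal C$ put $\ell(\xi)=\int\tau^{-1}d\nu_\xi$, so that $0<\ell(\xi)\le\xi_1$. Writing $f=f(0)+\tau g$ gives

$$L_{v,\xi}(f)=\int\frac{f(\tau)}{\tau}\,d\nu_\xi+\big(v-\ell(\xi)\big)f(0),\qquad\deg f\le2N.\tag{6}$$

Thus the input $v=\ell(\xi)$ makes $L_{v,\xi}$ non-negative on non-negative polynomials. The next lemma shows that inputs up to this level cannot sustain exponential growth inside $\mathcal C$.

**Lemma 3:** *Let $\xi$ be a locally Lipschitz solution of (4) on $(-\infty,0]$, with values in $\mathcal C$ and with $v\le\ell(\xi)$ almost everywhere. For each $\kappa\in(0,1)$ there is a $c>0$ such that $\xi_1(t)\ge ce^{\kappa t}$ for all $t\le0$.*

**Proof:** Put $W(t)=\int\kappa^\tau d\nu_{\xi(t)}$, so that $0<W\le\xi_1$. Fix a time $t_0$ at which (4) and $v\le\ell(\xi)$ hold. Let $g$, of degree less than $2N$, interpolate $\kappa^\tau$ and its first derivative at the nodes of $\nu_{\xi(t_0)}$.

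The $2N$th derivative of $\kappa^\tau$ is positive, so the interpolation error formula gives $g(\tau)\le\kappa^\tau$ on $\mathbb R$. Moreover $g(1)\ge0$. Indeed, in Newton's form of $g(1)$, the divided difference of order $j$ has sign $(-1)^j$ and is multiplied by $j$ negative factors $1-\tau_i$.

The function $\kappa^\tau-g$ has double zeros at the nodes, so $W(t)-\Lambda_{\xi(t)}(g)$ has derivative zero at $t_0$. By (5) and (6), at that time

$$\dot W=\int\frac{g(\tau+1)}{\tau}\,d\nu_\xi+\big(v-\ell(\xi)\big)g(1)\le\kappa W.$$

Hence $W(t)\ge e^{\kappa t}W(0)$ for $t\le0$. $\square$

## 5. Stabilizing feedbacks

### 5.1. A feedback for the chain

Let $\phi_1,\dots,\phi_m$ be non-negative polynomials of degree at most $2N$ with $\phi_i(0)=1$. They will represent the input constraints. For $\delta>0$, let $v_\delta(\xi)$ be the least $v$ such that

$$L_{v,\xi}(r^2)+\delta v|r|^2\ge0\ \text{ for all } r,\qquad L_{v,\xi}(\phi_i)\ge0\ \text{ for all } i.\tag{7}$$

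Introduce the $N\times N$ matrices

$$G_\delta=\operatorname{diag}(1+\delta,\delta,\dots,\delta),\qquad H_\delta(\xi)=-G_\delta^{-1/2}\big[L_{0,\xi}(\tau^{i+j})\big]_{i,j=0}^{N-1}G_\delta^{-1/2}.$$

Then

$$v_\delta(\xi)=\max\big\{\lambda_{\max}(H_\delta(\xi)),\,-L_{0,\xi}(\phi_1),\dots,-L_{0,\xi}(\phi_m)\big\}.\tag{8}$$

This function is convex, positively homogeneous and globally Lipschitz. The choice $r=1$ in (7), and formula (6), show that

$$v_\delta\ge0\ \text{ everywhere},\qquad v_\delta\le\ell\ \text{ on }\mathcal C.\tag{9}$$

**Theorem 3—Arbitrarily slow growth:** *Let $\eta>0$. For every sufficiently small $\delta>0$ there is a $C$ such that all solutions of (4) with $v=v_\delta(\xi)$ satisfy $|\xi(t)|\le Ce^{\eta t}|\xi(0)|$ for $t\ge0$.*

**Proof:** Suppose that the conclusion fails for a sequence of values $\delta\to0$, all at most one.

(i) *Backward solutions.* For each such $\delta$ there is a solution $\xi^\delta$ with

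$$|\xi^\delta(0)|=1,\qquad|\xi^\delta(t)|\le e^{\eta t}\quad(t\le0).\tag{10}$$

To see this, take solutions with unit initial states, and intervals $[0,T_j]$ on which the maximum of $e^{-\eta t}|\xi(t)|$ tends to infinity. The maximizing times tend to infinity because the closed loop is globally Lipschitz. Move these times to zero, normalize, and pass to a convergent subsequence.

(ii) *A bound independent of $\delta$.* Define the linear functions

$$\Phi_r(\xi)=\Lambda_\xi\big(r(\tau-1)^2\big),\qquad\Psi_r(\xi)=\Lambda_\xi\big((\tau-1)\,r(\tau-2)^2\big),$$

where $r(\tau-j)$ is the translate of $r$. By (5) and (7), along $\xi^\delta$,

$$D(\Phi_r+\delta|r|^2\xi_1)\ge0,\qquad D(\Psi_r+\delta|r|^2\xi_2)=\Phi_r+\delta|r|^2\xi_1.\tag{11}$$

Both bracketed expressions tend to zero as $t\to-\infty$, so both are non-negative. Translation is an invertible linear map on polynomials of degree less than $N$. Consequently, at every point $\xi=\xi^\delta(t)$,

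$$\Lambda_\xi(r^2)\ge-C\delta|\xi||r|^2,\qquad\Lambda_\xi((\tau-1)r^2)\ge-C\delta|\xi||r|^2.$$

Here and in the rest of the proof, constants do not depend on $\delta$.

Fix $\xi^*\in\mathcal C$. For a suitable $C_1$, the point $\xi'=\xi+C_1\delta|\xi|\xi^*$ lies in $\mathcal C$. If $v\ge\xi_1'$, then (6) gives $L_{v,\xi'}(r^2)\ge0$, and hence $L_{v,\xi}(r^2)\ge-C_2\delta|\xi||r|^2$. It follows that $v=C_3|\xi|$ satisfies all of (7) when $C_3$ is large enough. Thus $|\dot\xi^\delta|\le C|\xi^\delta|$.

A subsequence of the $\xi^\delta$ therefore converges locally uniformly to a Lipschitz solution $\xi$ of (4). This solution never vanishes, satisfies (10), and has input $v\ge0$. Integration from $-\infty$ shows that all its components are non-negative.

(iii) *The limit lies in $\mathcal C$.* By (11), $\Phi_r$ is non-negative and non-decreasing along $\xi$, and $\Psi_r$ is its integral from $-\infty$. If $\xi(t_0)\notin\mathcal C$, then $\Phi_r=0$ on $(-\infty,t_0]$ for some $r\ne0$.

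Write $\tau\,r(\tau-1)^2=\sum_{k\ge1}c_k(\tau)_k$ and put $y=\xi_{2N}$. On that half-line $\chi(D)y=0$, where $\chi(s)=\sum_kc_ks^{2N-k}$. The $k$th factorial moment of the Poisson distribution with mean $1/s$ is $s^{-k}$. Hence, for $s>0$,

$$\chi(s)=s^{2N}e^{-1/s}\sum_{j\ge0}\frac{s^{-j}}{j!}\,j\,r(j-1)^2>0.$$

So $y$ is an exponential polynomial on the half-line, with no positive real exponent. By (10), every exponent that occurs has positive real part, so all are non-real. Since $y\ge0$, Lemma 1 gives $y=0$ there. This contradicts $\xi\ne0$.

(iv) *Conclusion.* The cone $\mathcal C$ is open, so on each compact time interval $\xi^\delta$ eventually lies in $\mathcal C$. Passing to the limit in the integrated form of (9) gives $v\le\ell(\xi)$ almost everywhere. Lemma 3, with $\kappa<\min(1,\eta)$, now contradicts (10). $\square$

### 5.2. Scalar input

Let $p(s)=\sum_{k=0}^{2N}a_ks^{2N-k}$ be monic and positive on $\mathbb R$. For $\rho>0$ define

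$$\phi(\tau)=\sum_{k=0}^{2N}a_k\rho^{-k}(\tau)_k.\tag{12}$$

Then $\phi(0)=1$. As $\rho\to\infty$, the polynomial $\phi(\rho\theta)$ converges coefficientwise to $\theta^{2N}p(1/\theta)$. This limit is positive on $\mathbb R$ and has leading coefficient $p(0)>0$. Together these two properties are open, so **$\phi$ is positive on $\mathbb R$ for all large $\rho$.**

**Theorem 4—Clipped eigenvalue feedback:** *Let $(A,b)$ be positively stabilizable with $N\ge1$ unstable pairs, and let $\gamma>0$. There is a linear map $K$ from $\mathbb R^n$ to the symmetric $N\times N$ matrices such that*

$$u=\max\big(0,\lambda_{\max}(K(x))\big)\tag{13}$$

*makes (1) globally exponentially stable, and the unstable part of the state decays at least at rate $\gamma$.*

**Proof:** By section 2 we may take $n=2N$. Put $\tilde A=A+2\gamma I$, and let $p$ be its characteristic polynomial, which is positive on $\mathbb R$. Choose the row $c$ with $c(sI-\tilde A)^{-1}b=1/p(s)$. Choose $\rho$ so that (12) is non-negative, and define

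$$\xi_k=\rho^k\,c\tilde A^{2N-k}x\quad(1\le k\le2N),\qquad K(x)=H_\delta(\xi)+\Big(\sum_{k=1}^{2N}a_k\rho^{-k}\xi_k\Big)I.\tag{14}$$

For $\dot x=\tilde Ax+bu$, the output $y=cx$ satisfies $p(D)y=u$, and $\xi_k=\rho^kD^{2N-k}y$. With $v=D^{2N}y$, this system is the chain (4) in the time variable $\rho t$, and $u=L_{v,\xi}(\phi)$. By (8), the feedback (13) is exactly $v=v_\delta(\xi)$.

Apply Theorem 3 with $\eta=\gamma/\rho$. For small $\delta$, the shifted closed loop satisfies $|x(t)|\le Ce^{\gamma t}|x(0)|$. Removing the shift gives $|x(t)|\le Ce^{-\gamma t}|x(0)|$. $\square$

**Example 1:** For $N=1$, (13) is a clipped linear feedback, and the known result is recovered. For $N=2$,

$$\big[L_{0,\xi}(\tau^{i+j})\big]=\begin{pmatrix}0&\xi_1\\ \xi_1&\xi_1+\xi_2\end{pmatrix},$$

and (13) has the form

$$u=\max\Big(0,\ K_0x+\sqrt{(K_1x)^2+(K_2x)^2}\Big)$$

for three row vectors $K_0,K_1,K_2$. $\square$

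### 5.3. Several inputs

With several inputs, real unstable eigenvalues can occur.

**Theorem 5—General systems:** *Let $(A,B)$ be positively stabilizable, with $n_u\ge1$ unstable eigenvalues counted with multiplicity. Let $n_c$ be the number of distinct real unstable eigenvalues of odd algebraic multiplicity, and put $N=(n_u+n_c)/2$. There is a controller*

$$\dot x_c=F_1\bar x+f_1v,\qquad u=F_2\bar x+f_2v,\qquad v=\lambda_{\max}(K(\bar x)),$$

*with $x_c\in\mathbb R^{n_c}$ and $\bar x=(x,x_c)$, such that $u\ge0$ for all $\bar x$ and the closed loop is globally exponentially stable. Here $K(\bar x)$ is symmetric of order $N+m$ and linear in $\bar x$. The controller is static if $n_c=0$.*

**Proof:** Take $n=n_u$ and replace $A$ by $A+2\gamma I$ with $\gamma>0$. We first construct polynomial vectors $X,U$ such that

$$(sI-A)X(s)=BU(s),\tag{15}$$

where every component of $U$ has degree exactly $2N$ and is positive on $\mathbb R$.

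Let $\lambda_j$ be the distinct real eigenvalues, and let $n_j$ be their multiplicities rounded up to even numbers. By Theorem 1, the subspace $\{B^Tw:A^Tw=\lambda_jw\}$ contains no non-zero non-negative vector. By Stiemke's theorem of the alternative, its orthogonal complement contains a strictly positive vector $u_0$. Hence $(\lambda_jI-A)x_0=Bu_0$ is solvable. By controllability, we can then solve $(\lambda_jI-A)x_k+x_{k-1}=Bu_k$ successively for $1\le k<n_j$. Put

$$U^j(s)=\sum_{k<n_j}u_k(s-\lambda_j)^k+M(s-\lambda_j)^{n_j}\mathbf 1,$$

where $\mathbf 1=(1,\dots,1)^T$. For large $M$ its components are positive on $\mathbb R$. Moreover $(sI-A)^{-1}BU^j(s)$ is regular at $\lambda_j$, because the pole of the resolvent there has order at most $n_j$.

Let $\chi$ be the monic factor of $\det(sI-A)$ formed by the non-real roots, and set

$$U=\chi\sum_jU^j\prod_{i\ne j}(s-\lambda_i)^{n_i}.$$

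If there is no real eigenvalue, set $U=\chi\mathbf 1$. Then $U$ has the required properties, and $X=(sI-A)^{-1}BU$ is a polynomial of degree less than $2N$.

We may also assume that the coefficients of $X$ span $\mathbb R^n$. Indeed, by the lemma of Heymann (1968), there are $F$ and $g$ such that $(A+BF,Bg)$ is controllable. The pair

$$X^*=\operatorname{adj}(sI-A-BF)\,Bg,\qquad U^*=FX^*+g\det(sI-A-BF)$$

satisfies (15), has degree at most $n\le2N$, and the coefficients of $X^*$ span $\mathbb R^n$. Adding $\varepsilon(X^*,U^*)$ to $(X,U)$ preserves the properties of $U$ for small $\varepsilon$. It gives the spanning property for all but finitely many $\varepsilon$.

Now take the chain with $\xi_k=\rho^kD^{2N-k}y$, and put $x=X(D)y$ and $u=U(D)y$. By (15), these satisfy (1). The linear map $\xi\mapsto x$ is onto, so it can be completed by $2N-n=n_c$ coordinates $x_c$ to an isomorphism. In these coordinates the chain consists of the plant and a linear compensator driven by $v$.

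Each $u_i$ is a positive multiple of $L_{v,\xi}(\phi_i)$, where $\phi_i$ is obtained by (12) from the $i$th component of $U$, made monic. Choose $\rho$ so that all $\phi_i$ are non-negative, and take $v=v_\delta(\xi)$. Then $u\ge0$ by (7). By (8), $v$ is the largest eigenvalue of a block diagonal matrix of order $N+m$. Theorem 3 with $\eta=\gamma/\rho$, followed by removal of the shift, completes the proof. $\square$

## 6. Failure of clipped linear feedback

### 6.1. Statement and reduction

**Theorem 6—A fourth-order obstruction:** *There is an $\varepsilon\in(0,1)$ with the following property. Let $A\in\mathbb R^{4\times4}$ have eigenvalues*

$$\sigma\pm i\omega,\quad\sigma+\lambda,\quad\sigma+\bar\lambda,\qquad\text{where }\ \sigma\in\mathbb R,\quad0<\omega<\varepsilon,\quad|\lambda-1-i|<\varepsilon.$$

*For every $b$ and every $K$, the system $\dot x=Ax+b\max(0,Kx)$ has a solution with*

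$$\limsup_{t\to\infty}e^{-(\sigma-1/\varepsilon)t}|x(t)|>0.$$

The controllable pairs of this form with $\sigma>1/\varepsilon$ form a non-empty open set. They are positively stabilizable by Theorem 1, yet every clipped linear feedback leaves an exponentially unbounded solution. In particular, no such feedback is admissible from all initial states in the infinite horizon regulator problem. By Theorem 4 this cannot happen for $n\le3$, and for these plants the matrix order two in (13) is minimal.

The conclusion of Theorem 6 is immediate for uncontrollable pairs. Suppose that it fails for $\varepsilon=1/k$, $k=2,3,\dots$. Shift $A$ by $-\sigma I$ and use companion coordinates $x=(y,\dot y,\ddot y,y^{(3)})$. We obtain polynomials

$$p_k=(s^2+\omega_k^2)\,d_k(s),\qquad\omega_k\to0,\qquad d_k\to d:=(s-1)^2+1,$$

and monic real quartics $q_k$, such that every solution of

$$u=p_k(D)y=\max\big(0,(p_k-q_k)(D)y\big)\tag{16}$$

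satisfies

$$e^{kt}|x(t)|\to0\qquad(t\to\infty).\tag{17}$$

We pass to subsequences without further mention. Constants are independent of $k$.

By (17), the Lipschitz constant of (16) tends to infinity, so the coefficient norm $|q_k|$ does too. If $q_k(\alpha)=0$ with $\alpha$ real, then $e^{\alpha t}$ solves (16), since $p_k(\alpha)>0$. Therefore $q_k>0$ on $[-k,\infty)$. The limit of $q_k/|q_k|$ is thus non-zero, non-negative on $\mathbb R$, and of degree at most three. It is a positive multiple of a monic polynomial $c$ of degree zero or two.

### 6.2. Limit trajectories

If $\deg c=2$, factor $q_k=c_kf_k$ into monic real quadratics, where $c_k\to c$ and both roots of $f_k$ tend to infinity. For a solution $y_k$ of (16), put $z_k=c_k(D)y_k$. The feedback then acts like a stiff wall at $z_k=0$. The next lemma, proved in the appendix, bounds the speed that this wall can impart.

**Lemma 4:** *Let $\deg c=2$ and $t_0<t_1<t_2$. Let $y_k$ solve (16) on $[s_k,\infty)$, with*

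$$z_k(s_k)=0\le\dot z_k(s_k),\tag{18}$$

*and with states uniformly bounded on $[\max(s_k,t_0),t_2]$. Then*

$$|\dot z_k(t')|\le|\dot z_k(t)|+C(t'-t)+o(1)\qquad(k\to\infty),\tag{19}$$

*uniformly for $\max(s_k,t_1)\le t\le t'\le t_2$.*

**Lemma 5:** *Let $y_k$ solve (16) on $[s_k,\infty)$, where $s_k\to s_\infty\ge-\infty$. If $\deg c=2$, assume (18). Let $I$ be an open interval with left end $s_\infty$, and suppose that on each compact subset of $I$ the states are uniformly bounded for large $k$. Then a subsequence converges in $C^2_{\rm loc}(I)$ to a function $y$, and $z=c(D)y$ has the following properties.*

*(a) $z\ge0$.*

*(b) On $\{z>0\}$ we have $D^2d(D)y=0$, and the convergence holds in $C^3_{\rm loc}$.*

*(c) If $t_*\in I$ is the left end of a component of $\{z>0\}$, then $\dot z(t_*+)=0$.*

**Proof:** Convergence follows from the Arzelà–Ascoli theorem. The functions $(q_k-p_k)(D)y_k/|q_k|$ converge locally uniformly to a positive multiple of $z$.

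Near a point where $z<0$, (16) would force $u_k\to\infty$ uniformly. This is impossible, because $u_k=p_k(D)y_k$ has locally bounded integrals. On compact subsets of $\{z>0\}$, (16) gives $u_k=0$ for large $k$. This proves (a) and (b).

If $c=1$, then $z=y$ is non-negative and continuously differentiable, which gives (c). Let $\deg c=2$. By (a) and (b), the derivative $\alpha=\dot z(t_*+)$ exists and is non-negative. Suppose $\alpha>0$, and take $h>0$ small. Since $z(t_*-h)\ge0=z(t_*)$, we have $\dot z_k\le o(1)$ somewhere in $[t_*-h,t_*]$. Also $\dot z_k(t_*+h)>\alpha/2$ for large $k$. By continuity, $|\dot z_k|=o(1)$ at some time in $[t_*-h,t_*+h]$. Now (19) gives $\alpha/2\le2Ch$, which is false for small $h$. $\square$

### 6.3. Proof of Theorem 6

Since $c\ge0$, either $c$ is one of $s^2$ and $d$, or it has no root in common with $s^2d$.

*Case 1: $\{c,\tilde c\}=\{s^2,d\}$.* Here the feedback nearly cancels one pair of eigenvalues.

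Fix a small $\theta>0$. Start a non-zero solution with $z_k=\dot z_k=0$. As long as

$$|z_k|+|\dot z_k|\le\theta\,|(y_k,\dot y_k)|,\tag{20}$$

the equation $c_k(D)y_k=z_k$ bounds the logarithmic derivative of $|(y_k,\dot y_k)|$ in modulus, independently of $k$. By (17), equality in (20) is therefore reached when $k$ is large. Move the first such time to zero, call the starting time $s_k$, and normalize so that $|(y_k,\dot y_k)(0)|=1$. The states are then uniformly bounded on bounded subsets of $[s_k,0]$.

If $s_k$ is bounded, (19) gives $|\dot z_k(t)|\le C(t-s_k)+o(1)$. Hence $s_k\to s_\infty\in[-\infty,0)$. Apply Lemma 5 on $I=(s_\infty,0)$. If $s_\infty$ is finite, the same estimate gives $z(t)=O((t-s_\infty)^2)$.

The limit $z$ is not identically zero. Otherwise $z_k(0)\to0$, and the mean value theorem with (19) gives $\dot z_k(0)\to0$. This contradicts equality in (20).

On a component of $\{z>0\}$ we have $\tilde c(D)z=0$. At a finite left end, both $z$ and its right derivative would vanish, which is impossible. So $z>0$ on a half-line $(-\infty,t_0)$.

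If $\tilde c=d$, this contradicts Lemma 1. If $\tilde c=s^2$, then $z$ is affine on the half-line, while $d(D)y=z$ and $|z|\le\theta|(y,\dot y)|$. The roots of $d$ lie in the open right half-plane. For small $\theta$ it follows that $(y,\dot y)$, and hence $z$, tends to zero as $t\to-\infty$. A non-zero affine function cannot do this.

*Case 2: $c$ and $s^2d$ are coprime.* In particular $c(0)>0$. For a continuous function $\zeta$ of exponential growth rate less than one, put

$$(\mathcal G\zeta)(t)=\int_0^\infty e^{-s}\sin s\;\zeta(t+s)\,ds.$$

Then $d(D)\mathcal G\zeta=\zeta$, and

$$\big(c(D)\mathcal G\zeta\big)(t)=\int_{[0,\infty)}\zeta(t+s)\,d\mu(s).$$

The signed measure $\mu$ consists of a possible atom at zero and a density $O(e^{-s})$. Its total mass is $c(0)/2$. Fix $\theta\in(0,1)$ such that

$$\int(e^{\theta s}-1)\,d|\mu|(s)<c(0)/2.\tag{21}$$

Start a solution at $x=(0,0,0,1)$, so that (18) holds if $\deg c=2$. The function $\zeta_k=d_k(D)y_k$ satisfies

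$$\ddot\zeta_k+\omega_k^2\zeta_k=u_k\ge0$$

and starts with $\zeta_k=0<\dot\zeta_k$. By (17), $\dot\zeta_k$ has a first zero $T_k$. Up to that time, the ratio $\vartheta=\dot\zeta_k/\zeta_k$ passes from $+\infty$ to $0$ and satisfies $\dot\vartheta\ge-\vartheta^2-\omega_k^2$.

Put the time origin at the last instant before $T_k$ at which $\vartheta=\theta$, and call the starting time $s_k$. Then

$$T_k\ge\omega_k^{-1}\arctan(\theta/\omega_k)\to\infty.$$

Normalize so that $|(y_k,\dot y_k,\ddot y_k)(0)|=1$. The relation $\dot\zeta_k(0)=\theta\zeta_k(0)$ bounds the remaining component of the state at zero.

On $[s_k,T_k]$ we have $\dot\zeta_k\ge0$ and $0\le\zeta_k(t)\le\zeta_k(0)e^{\theta t^+}$. For $s_k\le t\le0\le t'\le T_k$, therefore,

$$\int_t^{t'}u_k\le\theta\zeta_k(t')+\omega_k^2\int_t^{t'}\zeta_k.$$

Thus the inputs are locally bounded in $L_1$, and the states are uniformly bounded on bounded subsets of $[s_k,\infty)$ for large $k$. Since $(y_k,\dot y_k,\ddot y_k)$ vanishes at $s_k$, we have $s_k\to s_\infty\in[-\infty,0)$. Apply Lemma 5 on $I=(s_\infty,\infty)$. If $s_\infty$ is finite, then $\dot y(t)\to0$ as $t\downarrow s_\infty$.

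The limit $\zeta=d(D)y$ satisfies

$$0\le\zeta(t)\le\zeta(t+s)\le e^{\theta s}\zeta(t)\qquad(t,s\ge0).\tag{22}$$

On $[0,\infty)$, the difference $y-\mathcal G\zeta$ is annihilated by $d(D)$. If it were non-zero, it would contribute to $z$ an oscillation with amplitude of order $e^t$, because $c(1+i)\ne0$. The remainder of $z$ is $O(e^{\theta t})$, so this would contradict $z\ge0$. Hence $y=\mathcal G\zeta$ on $[0,\infty)$. The normalization and (22) then give $\zeta(0)>0$, and (21) gives $z>0$ on $[0,\infty)$.

Let $(t_*,\infty)$ be the component of $\{z>0\}$ that contains zero. By Lemma 5(b), $\zeta$ is affine there, with slope $\theta\zeta(0)>0$. So $y=\mathcal G\zeta$ is affine with positive slope on $[0,\infty)$. By analyticity it is affine on all of $(t_*,\infty)$, and $z$ is affine there with slope $c(0)\dot y>0$.

It follows that $t_*$ is finite. Also $t_*\ne s_\infty$, because $\dot y$ does not tend to zero at $t_*$. Thus $t_*\in I$ and $\dot z(t_*+)>0$, contrary to Lemma 5(c). $\square$

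## 7. Conclusions

For a positively stabilizable single-input plant, clipped linear feedback suffices when there is one unstable pair or when the instability is sufficiently weak. It can fail as soon as there are two pairs. Clipping the largest eigenvalue of a symmetric matrix, with one row for each unstable pair, always succeeds. With a linear compensator of bounded order, one largest-eigenvalue computation stabilizes every positively stabilizable system. No gridding of the state space is needed.

Several questions remain open. The thresholds for $\delta$ in Theorem 3 and for $\varepsilon$ in Theorem 6 come from compactness arguments and are not explicit. The gains in (14) may be large, and no claim is made that the quadratic cost is close to optimal. We have shown that the matrix order $N$ cannot in general be lowered when $N=2$, but we have no matching lower bound for larger $N$. Nor have we decided whether a static formula of bounded size exists for all multi-input systems.

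## Appendix

**Proof of Lemma 4:** Real roots of $f_k$ are negative. We may therefore write $f_k=s^2+2\beta_kR_ks+R_k^2$, with $R_k\to\infty$ and $\beta_k>-1$. We drop the index $k$ where convenient. The coordinates $(y,\dot y,z,\dot z)$ are uniformly equivalent to $x$. Equation (16) says that $\min(p_k(D)y,q_k(D)y)=0$, that is,

$$\ddot z=\max\big(F,\,-2\beta R\dot z-R^2z\big),\qquad F=(D^2c_k(D)-p_k(D))y,\qquad|F|\le C|x|.\tag{23}$$

(i) *We have $\liminf\beta_k\ge1$.* Suppose that $\beta_k\to\beta\in[-1,1)$ along a subsequence. Use the maximum norm of $(y,\dot y,z,\dot z)$. Take any non-zero solution, restart it at a time where $e^{kt}|x(t)|$ is maximal, and normalize. By (17) this is possible, and

$$|x(0)|=1,\qquad|x(t)|\le e^{-kt}\quad(t\ge0).$$

Integration from $+\infty$ gives $|y|,|\dot y|,|z|\le C/k$. Since $\ddot z\ge F$, it also gives $\dot z\le C/k$. Hence $\dot z(0)=-1$ for large $k$, and $\dot z$ reaches $-1/2$ by time $(\ln2)/k$. At some time $\tau_k$, therefore,

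$$-1\le\dot z\le-\tfrac12,\qquad\ddot z\ge k/(2\ln2)>|F|.$$

By (23), $Rz(\tau_k)\le2$. The function $Z_k(t)=Rz(\tau_k+t/R)$ satisfies

$$\ddot Z_k=\max\big(F/R,\,-2\beta_k\dot Z_k-Z_k\big),\qquad|\dot Z_k|\le1.$$

Integration over $[0,1]$ shows that $Z_k(0)\ge-5$. A subsequence thus converges to a solution on $[0,\infty)$ of

$$\ddot Z=\max(0,-2\beta\dot Z-Z),\qquad-1\le\dot Z\le0,\qquad\dot Z(0)<0.$$

The function $Z$ is convex and non-increasing. If it became negative, then either $Z\to-\infty$, or $Z$ would have a negative limit and $\dot Z\to0$. In both cases $\liminf\ddot Z>0$, contradicting $\dot Z\le0$. So $Z\ge0$. A zero of $Z$ would be a double zero, so $Z>0$ by uniqueness of solutions.

The ratio $\vartheta=\dot Z/Z$ is therefore defined for all $t\ge0$. It starts negative and satisfies

$$\dot\vartheta=-\min(\vartheta^2,\ \vartheta^2+2\beta\vartheta+1)\le-\big(1-(\beta^+)^2\big)\vartheta^2.$$

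This forces blow-up in finite time, a contradiction.

(ii) *For the solutions in the lemma, $Rz^-\to0$ uniformly on $[\max(s_k,t_1),t_2]$.* Let $h_0,h_1$ solve $\ddot h+2\beta_k\dot h+h=0$ with initial data $(1,0)$ and $(0,1)$. Since $f_k(D)z\ge0$, variation of constants gives

$$Rz(t)\ge h_0(T)\,Rz(t-T/R)+h_1(T)\,\dot z(t-T/R)\tag{24}$$

whenever $t-T/R\ge s_k$ and $h_1\ge0$ on $[0,T]$.

If $\beta_k\ge1$, then $h_1\ge0$ on $[0,\infty)$, and (18) gives $z\ge0$. Along the remaining indices $\beta_k\to1$ by (i). Fix $T>0$. Then $h_1\ge0$ on $[0,T]$ for large $k$, and

$$h_0(T)\to(1+T)e^{-T},\qquad h_1(T)\to Te^{-T}.$$

For $t\le s_k+T/R$, (18) again gives $z(t)\ge0$. For the other times in the interval, the bound on the states gives $Rz(t-T/R)\ge Rz(t)-CT$ for large $k$. Then (24) yields

$$\big(1-h_0(T)\big)Rz(t)\ge-C\big(Th_0(T)+h_1(T)\big),$$

with $C$ independent of $T$. Letting $k\to\infty$ and then $T\to\infty$ proves the claim.

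(iii) *Energy estimate.* Put $S=\big(\dot z^2+R^2(z^-)^2\big)^{1/2}$. Then

$$\tfrac12D(S^2)=\dot z\,(\ddot z-R^2z^-).$$

By (i), $\beta_k>0$ for large $k$. If $\dot z\ge0$, then (23) gives $\ddot z-R^2z^-\le|F|$. If $\dot z<0$, it gives $\ddot z-R^2z^-\ge-|F|$: use the first entry of the maximum when $z\ge0$ and the second when $z<0$. Hence $\dot S\le|F|\le C$ almost everywhere. By (ii), $S=|\dot z|+o(1)$, and (19) follows. $\square$

## References

BRAMMER, R. F., 1972, Controllability in linear autonomous systems with positive controllers. *SIAM Journal on Control*, **10**, 339–353.

FULLER, A. T., 1969, In-the-large stability of relay and saturating control systems with linear controllers. *International Journal of Control*, **10**, 457–480.

HEEMELS, W. P. M. H., and STOORVOGEL, A. A., 1998, Positive stabilizability of a linear continuous-time system. Technical report, Eindhoven University of Technology.

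HEEMELS, W. P. M. H., VAN EIJNDHOVEN, S. J. L., and STOORVOGEL, A. A., 1998, Linear quadratic regulator problem with positive controls. *International Journal of Control*, **70**, 551–578.

HEYMANN, M., 1968, Comments on 'On pole assignment in multi-input controllable linear systems'. *IEEE Transactions on Automatic Control*, **13**, 748–749.

KARLIN, S., and STUDDEN, W. J., 1966, *Tchebycheff Systems: With Applications in Analysis and Statistics* (Interscience).

KRASTANOV, M. I., and VELIOV, V. M., 2003, On the stabilizability of control constrained linear systems. In *Numerical Methods and Applications*, Lecture Notes in Computer Science 2542 (Springer-Verlag).

LIN, Y., and SONTAG, E. D., 1995, Control-Lyapunov universal formulas for restricted inputs. *Control Theory and Advanced Technology*, **10**, 1981–2004.

MCGRAW, R., 1997, Description of aerosol dynamics by the quadrature method of moments. *Aerosol Science and Technology*, **27**, 255–265.

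PAOLI, L., and SCHATZMAN, M., 1993, Mouvement à un nombre fini de degrés de liberté avec contraintes unilatérales: cas avec perte d'énergie. *Modélisation Mathématique et Analyse Numérique*, **27**, 673–717.

PÓLYA, G., 1928, Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, **73**, 141–145.

SINGER, N. C., and SEERING, W. P., 1990, Preshaping command inputs to reduce system vibration. *Journal of Dynamic Systems, Measurement, and Control*, **112**, 76–82.

SMIRNOV, G. V., 1996, Stabilization by constrained controls. *SIAM Journal on Control and Optimization*, **34**, 1616–1649.

SUSSMANN, H. J., SONTAG, E. D., and YANG, Y., 1994, A general result on the stabilization of linear systems using bounded controls. *IEEE Transactions on Automatic Control*, **39**, 2411–2425.

SUSSMANN, H. J., and YANG, Y., 1991, On the stabilizability of multiple integrators by means of bounded feedback controls. *Proceedings of the 30th IEEE Conference on Decision and Control*, pp. 70–72.

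TEEL, A. R., 1992, Global stabilization and restricted tracking for multiple integrators with bounded controls. *Systems & Control Letters*, **18**, 165–171.

WILLEMS, F., HEEMELS, W. P. M. H., DE JAGER, B., and STOORVOGEL, A. A., 2002, Positive feedback stabilization of centrifugal compressor surge. *Automatica*, **38**, 311–318.
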